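\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Secure Coded Caching with Colluding Users\\ via the Product Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server delivers files from a library of size $N$ to $K$ users with caches, and any $l<K$ users together must learn nothing about the files they did not request. We give a short, self-contained proof of the inner bound of Ma and Shao for this system, for all of its parameters. Each file is read as a polynomial, and the users cache shares of its gradient. The product rule then bounds the length of the broadcast, and a single equation yields both decoding and security. The proof gives more than the known bound: for every integer $0\le t\le K-l$, memory load $1+Nt/(K-l-t+1)$ is achievable with communication load $l+(K-l-t)/(t+1)$. When $l\ge2$ and $t\ge1$, both loads are strictly smaller than at the corresponding point of the known bound.
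\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{C}{oded} caching stores data at the users before their requests are known, so that one later transmission can serve several of them \cite{MN}. If the files are sold separately, the stored data and the transmission should not disclose a file to users who have not asked for it, even if some of them pool what they hold.

Sengupta, Tandon and Clancy \cite{STC} protected the transmission from outsiders with cached one-time pads. Ravindrakumar \emph{et al.} \cite{RPKP} added secret sharing to protect the files from each single user. Ma and Shao \cite{MS} extended that scheme to coalitions of $l$ users. Their main theorem, an inner bound on the achievable memory and communication loads, is the subject of this paper. They also proved an outer bound, which we do not revisit. Later work on the case $l=1$ has reduced the subpacketization \cite{MR} and the memory \cite{FLK1,FLK2}, and has settled the tradeoff for three users \cite{FLK3}.

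The proof in \cite{MS}, like those for $l=1$ in \cite{RPKP,FLK2}, places the scheme of \cite{MN} on top of a ramp secret sharing code with $\binom Kt$ shares per file. It establishes recovery and secrecy for this code, and assigns shares to the $t$-subsets of users and keys to the $(t+1)$-subsets. It then checks that each user can cancel the interference in its packets and rebuild its file from the shares. Finally, it proves security separately for the packets whose keys a coalition holds and for the remaining packets.

This paper makes two contributions.
\begin{itemize}
\item We prove the inner bound with one share of each file, one key and one equation per user. Solving the equation for the file gives decoding, and solving it for the key gives security. No subsets of users are enumerated, no file is rebuilt from shares, and there are no cases. The algebra needed is the Vandermonde determinant and the product rule.
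\item With no further work, the same proof gives strictly smaller loads when $l\ge2$ and $t\ge1$.
\end{itemize}

Several ingredients are borrowed. Cached shares and pads come from \cite{STC,RPKP}. Drawing the shares as a random solution of a linear system is the coset coding of Ozarow and Wyner \cite{OW}. The polynomial $\sum_jv_jW_{d_j}$ used below generalizes the transmission of \cite{MN}, which is its list of coefficients when the $v_j$ are distinct variables. Linear dependence among messages was used to shorten a broadcast in \cite{YMA}. For $l=1$, Fang, Liu and Kang \cite{FLK2} rearrange the decoding equations as one step of their privacy proof, and our appendix uses their reference-file device. Our polynomial ring is the exterior algebra in characteristic two, a tool familiar from distributed storage \cite{EM,DLW}. To our knowledge, the sharing of gradients and the resulting bound for $l\ge2$ are new.

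Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states the results. Section~\ref{sec:scheme} presents and verifies the scheme. Section~\ref{sec:inner} deduces the bound of \cite{MS}, and Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}
We use the model of \cite[Sec.~II-B]{MS}. Write $[n]=\{1,\dots,n\}$, and let $\binom nj=0$ unless $0\le j\le n$.

\subsection{System Description}
A server holds independent files $W=(W_1,\dots,W_N)$, each uniform on $F$ bits. It also holds keys $Y$ and $E$, uniform on finite sets and independent of each other and of $W$. It first fills the caches of $K$ users. It then learns the demand vector $D=(d_1,\dots,d_K)\in[N]^K$, which is public, and broadcasts one message without error. Any $l$ users may collude, where $l\in[K-1]$.

\subsection{Formal Statement}
A \emph{secure caching code} with memory load $M$ and communication load $R$ consists of caches $Z_1,\dots,Z_K$ of at most $MF$ bits each and, for each $D$, a message $X_D$ of at most $RF$ bits. All of them are functions of $(W,Y,E)$. For every $k$ and $D$, the file $W_{d_k}$ must be a function of $(Z_k,X_D)$. For every $D$ and every $L\subset[K]$ of size $l$, the pooled cache $Z_L=(Z_k)_{k\in L}$ must satisfy
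\begin{gather}
I(W;Z_L)=0,\label{before}\\
I(W_{[N]\setminus\{d_k:k\in L\}};X_D,Z_L)=0.\label{after}
\end{gather}

\begin{definition}\label{def}
A pair $(M,R)$ is achievable if such a code exists for some $F\ge1$.
\end{definition}
Increasing either coordinate of an achievable pair keeps it achievable.

\section{Main Results}\label{sec:results}
The first statement is \cite[Theorem~1]{MS}.

\begin{theorem}\label{T1}
Let $N,K\in\mathbb N$ and $l\in[K-1]$. For every integer $t$ with $0\le t\le\max(\lceil\frac{K+1}{l}-2\rceil,0)$, the pair
\[
M_t=\frac{N\binom{K-1}{t-1}+\binom{K-1}{t}}{\binom{K-l}{t}},\qquad
R_t=\frac{\binom{K}{t+1}}{\binom{K-l}{t}}
\]
is achievable, and so is the lower convex envelope of these pairs.
\end{theorem}

Our scheme proves the following stronger statement.

\begin{theorem}\label{T2}
Let $N,K\in\mathbb N$ and $l\in[K-1]$. For every integer $t$ with $0\le t\le K-l$, the pair
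\[
M'_t=1+\frac{Nt}{K-l-t+1},\qquad R'_t=l+\frac{K-l-t}{t+1}
\]
is achievable.
\end{theorem}

For $l=1$ the two families of pairs coincide. At $t=K-l$ we obtain $R'_t=l$. When $N\ge2l$, this is the least possible communication load by \cite[Theorem~2]{MS}. The proofs below use no result of \cite{MS}.

\section{Cache Assignment and Communication Scheme}\label{sec:scheme}
Subsection~\ref{sec:general} proves Theorem~\ref{T2}, and Subsection~\ref{sec:example} works through a small case.

\subsection{The General Caching Scheme}\label{sec:general}
Put $m=K-l$. Take a field $\F$ of size $2^b\ge K$ and distinct elements $a_1,\dots,a_K\in\F$. We compute in the commutative ring
\[
A=\F[x_1,\dots,x_m]/(x_1^2,\dots,x_m^2).
\]
Let $A_j$ be the span of the products of $j$ distinct variables, so that $\dim A_j=\binom mj$. In particular, $A_{-1}=A_{m+1}=0$. In characteristic two, every partial derivative of $x_i^2$ vanishes. The gradient $\nabla f=(\partial f/\partial x_i)_{i\in[m]}$ is therefore well defined on $A$ and obeys the product rule $\nabla(fg)=f\nabla g+g\nabla f$.

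Give user $k$ the linear form
\[
v_k=x_1+a_kx_2+\dots+a_k^{m-1}x_m .
\]
Call $(c_1,\dots,c_K)\in A_{j-1}^K$ a \emph{sharing} of $f\in A_j$ if
\begin{equation}\label{sharing}
\sum_{k=1}^K c_k\nabla v_k=\nabla f .
\end{equation}
This is a system of $m$ linear equations, and any $m$ of its columns $\nabla v_k=(1,a_k,\dots,a_k^{m-1})$ form an invertible Vandermonde matrix over $\F$. Hence:
\begin{itemize}
\item[$(*)$] Given $f$, any $l$ entries of a sharing can be chosen freely in $A_{j-1}$, and they determine the others.
\end{itemize}

\subsubsection{File Precoding}
Let $F=b\binom mt$ and read each file $W_n$ as an element of $A_t$. Let $Y=(Y_1,\dots,Y_N)$ be uniform on $(A_{t-1}^l)^N$, and let $(S_{n,1},\dots,S_{n,K})$ be the sharing of $W_n$ whose first $l$ entries are $Y_n$.

\subsubsection{Placement Strategy}
The sharings of all elements of $A_{t+1}$ form a linear subspace $C\subseteq A_t^K$. Let $E=(E_1,\dots,E_K)$ be uniform on $C$. User $k$ stores
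\[
Z_k=(S_{1,k},\dots,S_{N,k},E_k).
\]

\subsubsection{Transmission Strategy}
The message is $X_D=(X_1,\dots,X_K)\in A_t^K$, where
\begin{equation}\label{main}
X_k=E_k+W_{d_k}+\sum_{j=1}^K v_jS_{d_j,k}.
\end{equation}
By \eqref{sharing} and the product rule,
\begin{align*}
\sum_k(X_k-E_k)\nabla v_k
&=\sum_kW_{d_k}\nabla v_k+\sum_jv_j\nabla W_{d_j}\\
&=\nabla\Bigl(\sum_jv_jW_{d_j}\Bigr).
\end{align*}
Thus $X_D-E\in C$, and so $X_D\in C$. The server sends the coordinates of $X_D$ in a fixed basis of $C$.

\subsubsection{Proof of Achievability}
User $k$ decodes by solving \eqref{main} for $W_{d_k}$.

For security, fix a set $L$ of $l$ users and let $S_L=(S_{n,k})_{n\in[N],k\in L}$. By $(*)$, for each value of $W$ the map $Y\mapsto S_L$ is a bijection of $(A_{t-1}^l)^N$. So $S_L$ is uniform and independent of $W$. It follows that $W$, $S_L$ and $E$ are mutually independent, which gives \eqref{before}.

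For each value of $(W,Y)$, the message $X_D$ is $E$ plus a fixed element of $C$, so it is uniform on $C$. Hence $W$, $S_L$ and $X_D$ are also mutually independent. Solving \eqref{main} for $E_k$ shows that $(X_D,Z_L)$ is a function of
\[
\bigl(X_D,\ S_L,\ (W_{d_k})_{k\in L}\bigr).
\]
This triple is independent of the tuple of all other files, which gives \eqref{after}.

\subsubsection{The Rate Pair of the Scheme}
A cache holds $N\binom m{t-1}+\binom mt$ field symbols. By $(*)$, a vector in $C$ is determined by one element of $A_{t+1}$ and $l$ elements of $A_t$. The message therefore takes at most $\binom m{t+1}+l\binom mt$ symbols. Dividing by the file length $\binom mt$ gives $(M'_t,R'_t)$ and proves Theorem~\ref{T2}.\hfill$\square$

\subsection{Example}\label{sec:example}
Take $N=K=4$, $l=2$ and $t=1$, as in the example of \cite{MS}. Let $a_1,\dots,a_4$ be the elements of $\F_4$. A file is $W_n=w_nx_1+w'_nx_2$, and its shares are four random symbols satisfying
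\[
\sum_kS_{n,k}=w_n,\qquad\sum_ka_kS_{n,k}=w'_n .
\]
Here $X_k-E_k=p_kx_1+q_kx_2$, where
\[
p_k=w_{d_k}+\sum_jS_{d_j,k},\qquad q_k=w'_{d_k}+\sum_ja_jS_{d_j,k}.
\]
For every demand, these eight symbols satisfy
\[
\sum_kp_k=0,\quad\sum_ka_kq_k=0,\quad\sum_kq_k=\sum_ka_kp_k .
\]
These three equations define $C$, so the server sends five symbols. Each user stores four share symbols and two key symbols. The loads are $(M,R)=(3,5/2)$, compared with $(7/2,3)$ in \cite{MS}.

\section{Proof of Theorem \ref{T1}}\label{sec:inner}
Every $t\ge1$ allowed in Theorem~\ref{T1} satisfies $l(t+1)<K+1$, so $t\le lt\le K-l=m$. Theorem~\ref{T2} therefore applies to all the required $t$. We have
\begin{align*}
N\tbinom m{t-1}+\tbinom mt&\le N\tbinom{K-1}{t-1}+\tbinom{K-1}t,\\
\tbinom m{t+1}+l\tbinom mt&\le\tbinom K{t+1}.
\end{align*}
The first inequality holds because $m\le K-1$. In the second, the left side counts the $(t+1)$-subsets of $[K]$ with at most one element outside $[m]$. Thus $M'_t\le M_t$ and $R'_t\le R_t$, and $(M_t,R_t)$ is achievable. Both inequalities are strict if $l\ge2$ and $t\ge1$.

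The envelope follows by the usual memory sharing \cite{MN}. Given rational weights $\lambda_t\ge0$ with sum one, choose $F$ so that each $\lambda_tF$ is a multiple of $b\binom mt$. Serve a fraction $\lambda_t$ of every file by copies of the scheme with parameter $t$, using fresh keys in each copy. The loads are the weighted averages. The copies are independent, so the mutual informations in \eqref{before} and \eqref{after} add over the copies and remain zero. Irrational weights follow at once if the achievable region is taken to be closed, as is customary. The appendix shows that they are also attained exactly under Definition~\ref{def}.\hfill$\square$

\section{Conclusion}\label{sec:end}
When the users hold shares of the gradients of the files, the product rule confines their $K$ masked requests to one small linear space. A uniform element of that space then serves as the pad for the whole broadcast. This proves the inner bound of \cite{MS} in full and improves both loads when $l\ge2$ and $t\ge1$. We do not determine the exact tradeoff.

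\appendices
\section{Irrational Points of the Envelope}
Definition~\ref{def} asks for a finite code, so irrational weights need a little slack. We obtain it by subtracting a reference file, as in \cite{FLK2}. Let user $k$ store only
\[
(S_{n,k}-S_{N,k})_{n<N}\quad\text{and}\quad E_k+\sum_jv_jS_{N,k}.
\]
This cache is a function of $Z_k$, so \eqref{before} and \eqref{after} still hold. It determines $E_k+\sum_jv_jS_{d_j,k}$, so the user can still decode from \eqref{main}. It is shorter than $Z_k$ by $\binom m{t-1}$ symbols, a positive number when $t\ge1$.

Now let $(M,R)=\sum_t\lambda_t(M_t,R_t)$ be a convex combination whose weights are not all rational. Let $\tau$ be the largest index with positive weight, so that $\tau\ge1$. With the shorter caches, the weighted average of the memory loads is strictly less than $M$. Round each $\lambda_t$ with $t<\tau$ down to a nonnegative rational number, and add the removed weight to $\lambda_\tau$. All weights are now rational. If the rounding is fine enough, the average memory load stays below $M$. The average communication load does not increase, because $R'_t$ decreases in $t$. Memory sharing with these weights achieves $(M,R)$.\hfill$\square$

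\end{document}
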